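# Penalized Landscapes of Wide Deep Neural Networks Can Have Doubly Exponentially Many Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederer (2020) proved that wide networks under row-wise $\ell_1$ constraints have no confined points, and treated the penalized problem as interchangeable with the constrained one. We determine how far the two can differ. For ReLU networks with $l$ hidden layers, $n$ samples, and any width above Lederer's threshold, the worst-case number of valleys of the penalized least-squares objective is $2^{\Theta_l(n^{l+1})}$. At depth proportional to $n$, the number is doubly exponential in $n$. Suboptimal valleys disappear for all data exactly when the penalty is raised to a power of at least $l+1$.

## 1 Introduction

Weights can be kept small by a constraint or by a penalty. In convex problems, the choice is a matter of convenience, and wide neural networks share many features of convex problems. For example, Venturi et al. (2019) exclude spurious valleys in wide shallow networks; Nguyen (2021) shows that certain wide deep networks have connected sublevel sets; Haeffele and Vidal (2017), Wang et al. (2022), and Kim et al. (2025) give related guarantees for shallow networks with weight decay; and Baturin (2026) bounds the barriers of penalized shallow networks.

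Lederer (2020) established such a guarantee for regularized networks of arbitrary depth. If the incoming weights of each neuron are constrained and the width is at least $2m(n+1)^l$, where $m$ is the number of outputs, then a nonincreasing path leads from every parameter to a global minimum. In other words, no parameter is *confined*. That paper also formulates the penalized problem but sets it aside as essentially equivalent.

This raises the question of how much of the guarantee survives the passage to a penalty.

Some loss is to be expected. A penalty of low degree can make the origin a local minimum (Haeffele and Vidal, 2017; Ziyin et al., 2022), and weight decay induces nonconvex function classes in deep networks (Ongie and Parhi, 2026). But these findings leave open whether a wide network has one bad valley or many. The classical exponential count of Auer et al. (1995), in turn, concerns a single neuron.

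In this paper, we determine the worst case. The penalized objective can have $2^{\Omega_l(n^{l+1})}$ valleys at different heights, however wide the network is, and it never has more than $2^{36n^{l+1}}$. On the same data and architecture, the constrained objective has a single valley at every radius. To our knowledge, no doubly exponential count that persists at arbitrarily large widths was known before.

**Guide to the paper.** Section 2 states the results, and Section 5 discusses their scope. Section 3 explains the three concepts behind the construction, and Section 4 collects the tools. The proofs are in the Appendix.

## 2 Deep-Learning Framework and Main Results

We first fix the setting and then count the valleys.

### 2.1 Constrained and Penalized Networks

We consider ReLU networks with $l\ge1$ hidden layers and one output,
$$g_\Theta(x):=\Theta^l\bigl(\Theta^{l-1}\cdots(\Theta^0x)_+\cdots\bigr)_+ ,$$
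where $(\cdot)_+$ is the entrywise positive part. Given data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$, we call $(g_\Theta(x_i))_{i\le n}$ the *fit* of $\Theta$ and set
$$L(\Theta):=\sum_{i=1}^n\bigl(g_\Theta(x_i)-y_i\bigr)^2,\qquad 
\mathfrak r(\Theta):=\max\Bigl\{\max_{1\le j\le l}|||\Theta^j|||_1,\ |||\Theta^0|||_2\Bigr\}.$$
Here $|||\cdot|||_q$ is the largest $\ell_q$-norm of a row. This is Lederer's regularizer with $q=2$. Its tuning parameters are set to one, since other positive values amount to rescaling the weights and inputs.

Throughout, **every hidden layer has at least $2(n+1)^l$ neurons**, which is Lederer's condition. The constrained problem minimizes $L$ subject to $\mathfrak r\le R$. The penalized problem minimizes $L+\mathfrak r$ over all parameters.

### 2.2 Number of Valleys

**Definition 1 (Valleys).** A *valley of height $c$* of a continuous function $F$ is a connected component of $\{F\le c\}$ on which $F$ is identically $c$.

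A nonincreasing path cannot leave a valley. Hence, a valley above the minimal height consists of confined points. A plateau with a downhill exit is not a valley, and valleys of different heights are not related by any symmetry of the objective.

**Theorem 1 (Number of valleys).** *Consider the setting of Section 2.1.*

*(i) Let $n\ge42(l+1)$ and $B:=\lfloor n/(21(l+1))\rfloor$. There is a nonempty open set of data with $d=n$ for which, at all admissible widths, $L+\mathfrak r$ has at least*
$$2^{B^{\,l+1}}$$
*valleys of pairwise different heights.*

*(ii) For all $n\ge2$, all $d$, all data, and all admissible widths, $L+\mathfrak r$ has at most $2^{36n^{l+1}}$ valleys.*

At fixed depth, the worst case is therefore $2^{\Theta(n^{l+1})}$. One hidden layer already gives $2^{\Theta(n^2)}$, and each further layer multiplies the exponent by a factor of order $n$. For $n=42(l+1)$, there are at least $2^{2^{n/42}}$ valleys. Because the set of data is open, an assumption of general position does not help.

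The cause is the degree of the penalty, and the transition is abrupt.

**Theorem 2 (Powers of the penalty).** *Consider the objective $L+\mathfrak r^\gamma$.*

*(i) If $0<\gamma<l+1$, then Theorem 1(i) holds for this objective.*

*(ii) If $\gamma\ge l+1$, then for all data, every sublevel set is connected, and the set of global minima is the only valley.*

Part (ii) is an instance of the principle of Haeffele and Vidal (2017) that a penalty should match the network's degree of homogeneity. Part (i) shows that any shortfall, however small, admits the full lower bound.

The construction also says something about the constrained estimator itself. Its fit is unique for every radius, because it is a projection onto a convex set (Section 3.1).

**Theorem 3 (Regularization paths).** *Let $n$ and $B$ be as in Theorem 1(i). There are data, an index $i$, a number $c$, and an increasing sequence of $2^{B^{l+1}}+1$ radii along which the value at $x_i$ of the constrained minimizer lies alternately above and below $c$.*

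By convex duality, the penalty $\lambda\mathfrak r^{l+1}$ traces the same curve of fits as $\lambda$ varies. For $l=1$, these are the fits of ordinary weight decay (Neyshabur et al., 2015). Hence, the weight-decay paths of shallow networks, studied by Mishkin and Pilanci (2023), can oscillate $2^{\Omega(n^2)}$ times. For comparison, the worst lasso path with $p$ variables has $(3^p+1)/2$ segments (Mairal and Yu, 2012).

## 3 Underlying Concepts

We first reduce the landscape to a function of one variable. We then describe this function through a game. Finally, we use the game to encode a very large linear program.

### 3.1 Profiles

The fits of wide networks form convex sets with a familiar recursive description (Bartlett and Mendelson, 2002; Neyshabur et al., 2015; see Nakhleh and Nowak, 2026, for the function spaces).

**Definition 2 (Profiles).** Let $X$ be the matrix with columns $x_1,\dots,x_n$, and define subsets of $\mathbb R^n$ by
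$$K_0:=\{X^\top\theta:\|\theta\|_2\le1\},\qquad K_{j+1}:=\operatorname{conv}\{\pm f_+:f\in K_j\}.$$
Set $v(s):=\min_{f\in sK_l}\|y-f\|_2^2$. The *profile* of $L+\mathfrak r^\gamma$ is
$$\phi(R):=v(R^{l+1})+R^\gamma\qquad\text{for }R\ge0.$$

By Lemma 1 below, the fits of the networks with $\mathfrak r\le R$ form exactly the set $R^{l+1}K_l$.

**Proposition 1 (Reduction to the profile).** *For every $c$, the connected components of $\{L+\mathfrak r^\gamma\le c\}$ are in bijection with those of $\{\phi\le c\}$. Valleys correspond to valleys.*

For example, the single sample $(1,2)$ and $\gamma=1$ give $\phi(R)=(2-R^{l+1})_+^2+R$. This recovers the suboptimal valley at the origin. To create many valleys, we make the convex function $v$ follow the negative of the penalty closely, with many small wiggles.

### 3.2 Deletion Games

Let $h_j(\rho):=\max_{f\in K_j}\rho^\top f$, so that $h_0(\rho)=\|X\rho\|_2$. Each hidden layer turns out to be one round of a game.

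**Definition 3 (Deletion games).** A *position* is a vector $\rho\in\mathbb R^n$. In one round, Max chooses a sign and sets any of the coordinates with that sign to zero. Min then multiplies each coordinate of the opposite sign by a factor in $[0,1]$. After the last round, Min pays Max a function of the final position.

Given a partition of the coordinates into *groups*, a position is *balanced* if every group sums to zero. In the *balanced game*, Min must produce a balanced position in every round.

From a balanced position, Min can always comply by shrinking proportionally within each group. In a group where Max has deleted nothing, Min can change nothing.

**Proposition 2 (Networks play deletion games).**

*(i) The number $h_l(\rho)$ is the value of the $l$-round game that starts at $\rho$ and has payoff $h_0$.*

*(ii) Fix a partition and a positive semidefinite quadratic form $Q$. For $M\ge1$, choose $X^M\in\mathbb R^{n\times n}$ such that*
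$$\|X^M\rho\|_2^2=Q(\rho)+M\sum_{\text{groups }\mathcal G}\Bigl(\sum_{i\in\mathcal G}\rho_i\Bigr)^2 .$$
*The corresponding functions $h_l^M$ are nondecreasing in $M$. Their limit is $+\infty$ at unbalanced positions. At balanced positions, it is the value of the $l$-round balanced game with payoff $\sqrt Q$. In particular, this value is convex in the starting position.*

For $l=1$, Part (i) is a form of the duality over activation patterns of Pilanci and Ergen (2020).

### 3.3 Long Walks

The wiggles come from the following linear system.

**Definition 4 (Walks and checkpoints).** A *step* is a passage $(t,e)\to(t',e')$ between points of $[0,1]^2$ with
$$t'\le2t,\qquad t'\le2-2t,\qquad 4e\le t'+e'.\tag{1}$$
Fix $B\ge2$ and set $k:=2(B+1)$. We regard $z\in\mathbb R^k$ as a list $(p_0,\dots,p_B)$ of points in the plane, and we write $p_0=(t(z),e(z))$. The set $Z$ consists of the lists in which each $p_{b-1}$ is joined to $p_b$ by a walk of $B^l$ steps and the second coordinate of $p_B$ is zero. We also set $U:=[-1,2]^k$.

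Thus, $Z$ records checkpoints of walks with $B^{l+1}$ steps. Our main technical result is that a network can test membership in $Z$ with only $O(Bl)$ samples.

**Proposition 3 (Networks verify long walks).** *There are*

- *a number $n\le21B(l+1)$ and a partition of $\{1,\dots,n\}$ whose groups include the pairs $\{i,k+i\}$ for $i\le k$,*
- *a vector $\rho^\circ$ such that $\rho(z):=(2\cdot\mathbf 1+z,\,-2\cdot\mathbf 1-z,\,\rho^\circ)$ is balanced for all $z\in\mathbb R^k$, and*
- *a continuous function $G:U\to[0,\infty)$ with zero set $Z$*

*with the following property. For every $C_1>0$, there are a constant $C_3$ and positive semidefinite forms $Q_\varepsilon$ such that the value $H_\varepsilon$ of the $l$-round balanced game with payoff $\sqrt{Q_\varepsilon}$ satisfies*
$$H_\varepsilon(\rho(z))\ge1+\varepsilon t(z)+\varepsilon^2\bigl(C_3\mathbf 1^\top z+C_1G(z)\bigr)-O(\varepsilon^3)\qquad\text{for }z\in U,\tag{2}$$
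$$H_\varepsilon(\rho(z))\le1+\varepsilon t(z)+\varepsilon^2C_3\mathbf 1^\top z+O(\varepsilon^3)\qquad\text{for }z\in Z,\tag{3}$$
*uniformly in $z$ as $\varepsilon\downarrow0$.*

In the proof of Theorem 1, the list $z$ is encoded in the residuals, so that the least-squares problem itself optimizes over $Z$.

## 4 Auxiliary Results

This section states four lemmas.

### 4.1 Trees and Constrained Sublevel Sets

**Lemma 1 (Constrained networks).** *Let $R\ge0$.*

*(i) Every network with $\mathfrak r\le R$ has its fit in $R^{l+1}K_l$. Every point of this set is the fit of a tree-shaped network with $\mathfrak r\le R$ in which the output and each hidden neuron above the first layer have $n$ children.*

*(ii) Every set $\{\Theta:\mathfrak r(\Theta)\le R,\ L(\Theta)\le c\}$ is path connected.*

This is in essence Lederer's result. We include a short proof along the same lines.

### 4.2 Property of Walks

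Let $\Delta(t):=\min\{2t,2-2t\}$. Let $f_T$ be the piecewise linear function on $[0,1]$ that interpolates $t(1-t)$ at the multiples of $2^{-T}$.

**Lemma 2 (Walks trace a polygon).** *A point $(t,e)\in[0,1]^2$ starts a walk of $T$ steps that ends at a point of the form $(t_T,0)$ if and only if $e\le f_T(t)$. If $t=i2^{-T}$ and $e=f_T(t)$, then every such walk has $t_T=i\bmod2$.*

The underlying identity is Yarotsky's (2017) sawtooth approximation of the square, which Beach et al. (2022) use in optimization. Small linear systems with exponentially complex shadows go back to Goldfarb (1994) and Ben-Tal and Nemirovski (2001). Gärtner et al. (2012) used one to bound the regularization paths of support vector machines from below.

### 4.3 Verification of Long Walks

Consider the following *ordered game*, which starts from a list $z^0=z\in U$. For $j=1,\dots,l$, Max names a standard basis vector $\pi^j\in\mathbb R^B$, and Min answers with a list $z^j\in[0,3]^k$. Along with $z^l$, Min also chooses $\xi\in[0,3]^N$.

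**Lemma 3 (Recursive verification).** *There are $N\le14B(l+1)$ and an affine map $A=A(z^0,\pi^1,z^1,\dots,\pi^l,z^l)$ into $\mathbb R^N$ such that the value $G(z)$ of the ordered game with payoff $\|A-\xi\|_2^2$ is continuous and has zero set $Z$. For $z\in Z$, Min can achieve payoff zero using only numbers in $[0,1]$.*

This is the checkpoint recursion of Savitch (1970), in the alternating form of Stockmeyer and Meyer (1973).

### 4.4 Classical Facts

**Lemma 4 (Limits, projections, and critical points).**

*(i) Let $F_1\le F_2\le\cdots$ be continuous functions on a nonempty closed subset of a Euclidean space, with limit $F$, and let $F_1$ have compact sublevel sets. Then $\min F_M\to\min F$. If $\min F$ is finite, the minimizers of the $F_M$ are bounded, and their accumulation points as $M\to\infty$ minimize $F$.*

*(ii) (Moreau, 1965.) If $K$ is compact and convex with support function $h$, and $\hat f$ is the projection of $y$ onto $K$, then*
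$$\|y-\hat f\|_2^2=\|y\|_2^2-2\min_\rho\bigl\{h(\rho)+\tfrac12\|\rho-y\|_2^2\bigr\},$$
*and the unique minimizer is $\rho=y-\hat f$.*

*(iii) (Milnor, 1964.) The common zero set of polynomials of degree at most $D$ in $V$ real variables has at most $D(2D-1)^{V-1}$ connected components.*

## 5 Discussion

Lederer's guarantee does not extend to the penalized problem at any width. Width removes all obstacles among networks of a given radius, but the radius itself remains a nonconvex variable. Theorem 1 shows that this one variable can carry a number of valleys exponential in $n^{l+1}$, which is the order of the number of weights in the trees of Lemma 1. Theorem 2 gives a simple remedy: keep the constraint, or raise the penalty to the power $l+1$.

Our lower bounds concern the worst case. The inputs have widely separated scales, and the valleys are very shallow, so we make no claim about typical data or noisy algorithms. We have also restricted ourselves to one output and to Euclidean norms in the first layer. Finally, the exponents in Theorem 1 match at each fixed depth but differ by a factor of $(l+1)^{O(l)}$. Closing this gap when the depth grows with $n$ remains open.

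## Appendix A. Proofs

### A.1 Proofs of Theorems 1, 2, and 3

**Proof of Theorems 1(i), 2(i), and 3.** Fix $\gamma\in(0,l+1)$ and set
$$\alpha:=\frac{\gamma}{l+1},\qquad\kappa:=\frac1{2(1-\alpha)}>\frac12,\qquad T:=B^{l+1},\qquad\eta:=4^{-T-3}.$$
Let $\tau$ range over the finitely many multiples of $2^{-T-1}$ in $[0,1]$. We call the multiples of $2^{-T}$ *nodes* and the others *midpoints*, and $D(\tau)$ denotes the distance from $\tau$ to the nearest node. It suffices to use the sample size of Proposition 3, because we can pad the data with zero samples and zero input coordinates.

*Step 1: a family of linear programs.* Define
$$\Lambda_\tau(z):=\kappa\bigl((1-2\tau)t(z)-e(z)\bigr).$$
By Lemma 2, the points $(t(z),e(z))$ with $z\in Z$ fill the region $0\le e\le f_T(t)$. Since $t-f_T(t)$ interpolates $t^2$ at the nodes,
$$m_\tau:=\min_Z\Lambda_\tau=\kappa\bigl(D(\tau)^2-\tau^2\bigr).\tag{4}$$
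Let $i_*$ be the index in $z$ of the first coordinate of $p_B$. At a node $\tau=i2^{-T}$, every minimizer has $t=\tau$ and $e=f_T(\tau)$, so that $z_{i_*}=i\bmod2$ by Lemma 2. For such a node, set
$$U_\tau:=\{z\in U:|z_{i_*}-(i\bmod2)|\le1/4\},$$
and for a midpoint, set $U_\tau:=U$. All minimizers in (4) lie in the interior of the box $U_\tau$.

As $C_1\to\infty$, the function $\Lambda_\tau+C_1G$ remains equal to $\Lambda_\tau$ on $Z$ and increases to $+\infty$ elsewhere. By Lemma 4(i), we can fix $C_1$ such that for all $\tau$,
$$\min_{U_\tau}(\Lambda_\tau+C_1G)>m_\tau-\eta,\qquad\min_{\partial U_\tau}(\Lambda_\tau+C_1G)>m_\tau.\tag{5}$$

*Step 2: passage to the game.* Apply Proposition 3 with this $C_1$, and define
$$s_\tau:=1-2\kappa\varepsilon\tau,\qquad\beta(z):=\varepsilon t(z)+\varepsilon^2\bigl(C_3\mathbf 1^\top z-\kappa t(z)+\kappa e(z)\bigr),$$
$$J_\tau(z):=\varepsilon^{-2}\Bigl(s_\tau H_\varepsilon(\rho(z))-\beta(z)+\varepsilon^3\|\rho(z)\|_2^2-s_\tau\Bigr).$$
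For small $\varepsilon$, we have $s_\tau>0$, so $J_\tau$ is convex on $\mathbb R^k$. Inequalities (2) and (3) give
$$J_\tau\ge\Lambda_\tau+C_1G-O(\varepsilon)\ \text{ on }U,\qquad J_\tau\le\Lambda_\tau+O(\varepsilon)\ \text{ on }Z.$$
By (5), for small $\varepsilon$, the value of $J_\tau$ at a minimizer of (4) is below all its values on $\partial U_\tau$. By convexity, $J_\tau$ then attains its minimum over $\mathbb R^k$, and does so only in the interior of $U_\tau$. Moreover, for small $\varepsilon$,
$$|\min J_\tau-m_\tau|<\eta.\tag{6}$$
Taylor's theorem and the identity $4\kappa^2(1-\alpha)=2\kappa$ also give, for small $\varepsilon$,
$$\Bigl|\tfrac2\alpha s_\tau^\alpha-\bigl(\tfrac2\alpha-2+2s_\tau-2\kappa\varepsilon^2\tau^2\bigr)\Bigr|<\eta\varepsilon^2.\tag{7}$$
Fix an $\varepsilon$ with these properties for all $\tau$.

*Step 3: passage to data.* Take $X^M$ and $h_l^M$ from Proposition 2(ii) with $Q=Q_\varepsilon$. Index $\rho^\circ$ by $i>2k$, write $z(\rho):=(\rho_1-2,\dots,\rho_k-2)$, and define
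$$S^M(\rho):=-\beta(z(\rho))+\varepsilon^3\|\rho\|_2^2+M\sum_{i>2k}(\rho_i-\rho_i^\circ)^2,\qquad E_\tau^M:=s_\tau h_l^M+S^M.$$
The functions $E^M_\tau$ are continuous, coercive, and nondecreasing in $M$. Their limit is $s_\tau+\varepsilon^2J_\tau(z)$ at the positions $\rho(z)$ and $+\infty$ at all other positions. By Lemma 4(i) and (6), we can fix $M$ such that for all $\tau$,
$$|\min E_\tau^M-s_\tau-\varepsilon^2m_\tau|<\eta\varepsilon^2,\qquad z(\rho)\in U_\tau\ \text{ at the minimizer }\rho\text{ of }E^M_\tau.\tag{8}$$

The function $S^M$ is a sum of strictly convex quadratics in the individual coordinates, and it does not depend on $\tau$. Hence, there are $\omega_i>0$ and $y_i\in\mathbb R$ with
$$S^M(\rho)=\tfrac12\sum_i(\rho_i/\omega_i-y_i)^2+\text{const}.$$
We take the $y_i$ as labels and $\omega_i$ times the $i$th column of $X^M$ as the input $x_i$. By positive homogeneity, the set $K_l$ of these data has the support function $u\mapsto h_l^M(\omega_1u_1,\dots,\omega_nu_n)$. Lemma 4(ii) now yields
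$$v(s_\tau)=\text{const}-2\min E_\tau^M.\tag{9}$$
It also shows that the minimizer of $E_\tau^M$ has the coordinates $\rho_i=\omega_i(y_i-\hat f_i)$, where $\hat f$ is the constrained fit at radius $s_\tau^{1/(l+1)}$. By (8), we have $\rho_{i_*}\le9/4$ at even nodes and $\rho_{i_*}\ge11/4$ at odd nodes. This proves Theorem 3.

*Step 4: the valleys.* Set $\lambda:=2/\alpha$. Combining (4), (7), (8), and (9), we find a constant $c$ such that for all $\tau$,
$$\bigl|v(s_\tau)+\lambda s_\tau^\alpha-c+2\kappa\varepsilon^2D(\tau)^2\bigr|<3\eta\varepsilon^2.$$
At nodes, $D(\tau)=0$. At midpoints, $2\kappa D(\tau)^2>4^{-T-1}>6\eta$. Consider the $2^T$ closed intervals whose endpoints are the values $s_\tau$ at consecutive nodes. On each of them, $v(s)+\lambda s^\alpha$ is smaller at the center than at both endpoints. Each interval therefore contains a valley of this function, whose height is the minimum over the interval.

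These strict inequalities persist for $\lambda$ near $2/\alpha$. Let $\mu(\lambda)$ and $\tilde\mu(\lambda)$ be the minima over two of the intervals, the first to the left of the second. For $\lambda<\lambda'$ in that range, let $s$ attain $\mu(\lambda)$ and $\tilde s$ attain $\tilde\mu(\lambda')$. Both are interior points, so $s<\tilde s$ and
$$\mu(\lambda')-\mu(\lambda)\le(\lambda'-\lambda)s^\alpha<(\lambda'-\lambda)\tilde s^\alpha\le\tilde\mu(\lambda')-\tilde\mu(\lambda).$$
Thus, any two heights coincide for at most one $\lambda$, and we can choose $\lambda$ such that all heights differ.

Multiplying all inputs and labels by $\lambda^{-1/2}$ replaces $v$ by $v/\lambda$. The profile of the new data is $\lambda^{-1}(v(s)+\lambda s^\alpha)$ at $s=R^{l+1}$, so it has $2^T$ valleys of different heights. We have used finitely many strict inequalities between quantities that are continuous in the data, so the same holds on an open set of data. The profile does not depend on the widths, and Proposition 1 completes the proof. ∎

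**Proof of Theorem 1(ii).** By Proposition 1, it suffices to count the valleys of $\phi$. Since $K_0$ depends only on $X^\top X$, we may assume $d=n$.

We first describe the trees of Lemma 1(i) by polynomial equations. Such a tree has $n^l$ neurons in the first layer and at most $2n^l$ hidden neurons in total. We use the following variables and equations.

- Each hidden neuron has the outgoing weight $a^2-b^2$ with $a,b\in\mathbb R$.
- Each hidden neuron has vectors $u,u'\in\mathbb R^n$ with $u_iu'_i=0$. Its output on sample $i$ is $u_i^2$, and $u_i^2-(u'_i)^2$ is equated to its weighted input on that sample.
- Each first-layer neuron has weights $\theta\in\mathbb R^n$ and a slack variable $\zeta$ with $\|\theta\|_2^2+\zeta^2=R^2$.
- Each other neuron, including the output, has a slack variable $\zeta$ with $\sum_{\text{children}}(a^2+b^2)+\zeta^2=R$.

Including $R$, the number of variables is
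$$V\le2+2n^l(2n+3)+n^{l+1}\le9n^{l+1}.$$
Let $P$ be the sum of the squared defects of all equations. Both $P$ and the loss are polynomials of degree at most $8$, and hence so is
$$F_M:=\text{loss}+R+MP.$$
For fixed $R\ge0$, the minimum of $F_M$ subject to $P=0$ is $\phi(R)$.

If $R$ and $P$ are bounded, then so are all variables. For the weights and slacks, this follows from the norm equations. For $u$ and $u'$, it follows layer by layer from
$$(u_i^2+(u'_i)^2)^2=(u_i^2-(u'_i)^2)^2+4(u_iu'_i)^2.$$
By Lemma 4(i), the minimum $\phi_M(R)$ of $F_M$ at fixed $R\ge0$ therefore increases to $\phi(R)$.

Distinct valleys of $\phi$ are disjoint compact intervals, possibly single points. Take finitely many of them that do not contain $0$, with heights $c_i$. Since each is a component of $\{\phi\le c_i\}$, we can enclose them in disjoint compact intervals $I_i\subset(0,\infty)$ with $\phi>c_i$ at both endpoints. For large $M$, we also have $\phi_M>c_i$ at these endpoints.

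The minimum of $F_M$ over the slab $\{R\in I_i\}$ is attained and is at most $c_i$. It is therefore attained in the interior, at a critical point. A polynomial is constant on each connected component of its critical set, by Sard's theorem. The component of this critical point thus cannot reach the boundary of the slab. Hence, different valleys give different components of $\{\nabla F_M=0\}$. By Lemma 4(iii), the number of valleys is at most
$$1+7\cdot13^{V-1}\le16^V\le2^{36n^{l+1}}.\qquad∎$$

**Proof of Theorem 2(ii).** The function $v$ is convex, because $\{(s,f):s\ge0,\ f\in sK_l\}$ is convex. For $\gamma\ge l+1$, the profile is thus a convex function of $s=R^{l+1}$, and its sublevel sets are intervals. By Proposition 1, the sublevel sets of $L+\mathfrak r^\gamma$ are connected. The objective is coercive, so its global minima form a valley. Every valley is an entire sublevel set and hence equals this one. ∎

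### A.2 Proof of Proposition 1

Consider the compact set
$$\mathcal E:=\{(R,\Theta):\mathfrak r(\Theta)\le R,\ L(\Theta)+R^\gamma\le c\}.$$
Its projection to $\Theta$ has the image $\{L+\mathfrak r^\gamma\le c\}$, and the fibers are intervals. Its projection to $R$ has the image $\{\phi\le c\}$ by Lemma 1(i), and the fibers are connected by Lemma 1(ii).

Under a continuous surjection of compact metric spaces with connected fibers, the components of the domain are exactly the preimages of the components of the image. Applying this fact to both projections gives the bijection.

The minima of $L(\Theta)+R^\gamma$ on the two kinds of fibers are $L(\Theta)+\mathfrak r(\Theta)^\gamma$ and $\phi(R)$, respectively. Hence, $L+\mathfrak r^\gamma$ and $\phi$ have the same minimum on corresponding components. A component is a valley exactly when this minimum equals $c$. ∎

### A.3 Proof of Proposition 2

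(i) Let $\rho'$ be the position that results from $\rho$ when Max chooses the positive sign, deletes a set $S$, and Min uses the factors $\chi$. A coordinatewise check gives
$$\rho^\top f_+=\max_S\min_\chi(\rho')^\top f.$$
The position $\rho'$ is affine in $\chi$, and $K_j$ is compact and convex. The minimax theorem therefore yields
$$\max_{f\in K_j}\rho^\top f_+=\max_S\min_\chi h_j(\rho').$$
The same argument applies to $-\rho$ and corresponds to the negative sign, because $h_j$ is even. Since $h_{j+1}(\rho)=\max_\pm\max_{f\in K_j}\pm\rho^\top f_+$, the claim follows by induction.

(ii) Monotonicity in $M$ follows from Part (i). Suppose that a group has a sum $\Sigma\ne0$. Max can choose the sign of $\Sigma$ in every round and delete nothing. Min can then only move this sum further from zero, so $h_j^M(\rho)\ge\sqrt M\,|\Sigma|$ for every $j\ge0$.

For balanced positions, we use induction on $j$, starting from $h_0^M=\sqrt Q$. In the recursion of Part (i), the limit $M\to\infty$ commutes with Max's finite maximum and, by Lemma 4(i), with Min's minimum. Unbalanced replies have infinite limiting value, and a balanced reply always exists. The limiting recursion is thus that of the balanced game. Convexity passes from $h_l^M$ to the limit. ∎

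### A.4 Proof of Proposition 3

We embed the ordered game of Lemma 3 in a balanced game and make all deviations unprofitable for Max. Take $A$, $N$, and $G$ from that lemma.

*Step 1: the coordinates.* Set $k_j:=k+1$ for $j<l$ and $k_l:=k+N$. There are three kinds of groups.

- The $k$ *pairs* start at $(2+z_i,-2-z_i)$.
- The *anchor* has two coordinates and starts at $(1,-1)$.
- For $j=1,\dots,l$, *level $j$* has $2B$ *switches* that start at $2k_j$, $k_j$ *dials* that start at $-3$, and one *reservoir* that starts at $-(4B-3)k_j$.

Every group sums to zero. Since $B\ge2$ and $k\le3B$, the number of coordinates is
$$n=2k+2+\sum_{j=1}^l(2B+k_j+1)\le7B+6Bl+N\le21B(l+1).$$
All positions reachable from $\rho(z)$ with $z\in U$ lie in a fixed bounded set.

We read the following affine functions off a position.

- The list $z^0$ has the entries $\rho_i-2$ for $i\le k$.
- The *reading* of a dial is its value plus $3$, which lies in $[0,3]$. The first $k$ readings of level $j$ form $z^j$. For $j<l$, the remaining reading minus $1$ is the *coin* $c_j$. For $j=l$, the remaining readings form $\xi$.
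- The switches of level $j$ are indexed by $(b,\pm)$ with $b\le B$. A switch with value $a$ gives $\delta^j_{b,\pm}:=1-a/(2k_j)\in[0,1]$. We set $\pi^j_b:=\delta^j_{b,+}+\delta^j_{b,-}$ and $\sigma_j:=\sum_b(\delta^j_{b,+}-\delta^j_{b,-})$.

During play, the entries of $\delta^j$ never decrease, and those of $z^0$ never increase.

Max *opens* an untouched level by deleting exactly one of its switches. This makes $\pi^j$ a standard basis vector and $\sigma_j$ a sign. A move of Max is *regular* if it does nothing but open levels, possibly none.

*Step 2: the payoff.* For $\delta\in\mathbb R^{2B}$, define
$$\Pi(\delta):=-(\mathbf 1^\top\delta-1)^2-2B\sum_i\delta_i(1-\delta_i).$$
Its Hessian $4BI-2\cdot\mathbf 1\mathbf 1^\top$ is positive semidefinite. On $[0,1]^{2B}$, we have $\Pi\le0$, with equality exactly at the standard basis vectors. Set
$$\Psi:=C_1\|A-\xi\|_2^2+\sum_{j=1}^{l-1}\bigl((c_j+C_2\sigma_{j+1})^2-C_2^2\bigr)+C_3\Bigl(\mathbf 1^\top z^0+\sum_{j=1}^l\Pi(\delta^j)\Bigr).\tag{10}$$
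The second term will enforce the order of the levels, and the third will enforce regular moves. Choose $C_2\ge1$ such that $2C_2-1$ bounds the first term at all reachable positions. We choose $C_3>0$ in Step 4.

The function $\Psi$ is a convex quadratic polynomial of the position and does not involve the anchor. Write $\Psi=\Psi_1+\Psi_2$ with $\Psi_1$ affine and $\Psi_2$ a positive semidefinite form. Let $\ell_\varepsilon$ be the linear form that equals $1+\varepsilon t(z^0)+\varepsilon^2\Psi_1$ whenever the first anchor coordinate is $1$, and define
$$Q_\varepsilon:=\ell_\varepsilon^2+2\varepsilon^2\Psi_2.$$
After each round of the balanced game, the anchor is either $(1,-1)$ or $(0,0)$. Uniformly over the reachable positions,
$$\sqrt{Q_\varepsilon}=\begin{cases}1+\varepsilon t(z^0)+\varepsilon^2\Psi+O(\varepsilon^3)&\text{if the anchor is }(1,-1),\\ O(\varepsilon)&\text{if the anchor is }(0,0).\end{cases}\tag{11}$$

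*Step 3: a strategy for Max.* Let $z\in U$. In round $j$, Max opens level $j$. Max chooses $\pi^j$ optimally for the ordered game and, if $j\ge2$, chooses $\sigma_j$ such that $\sigma_jc_{j-1}\ge0$.

Because of the balance requirement, Min can change only the dials and the reservoir of level $j$ in this round. At the end, the anchor and $z^0=z$ are thus intact, and $\|A-\xi\|_2^2\ge G(z)$. All terms involving coins are nonnegative, and all $\Pi(\delta^j)$ vanish. Hence,
$$\Psi\ge C_1G(z)+C_3\mathbf 1^\top z,$$
and (11) gives (2).

*Step 4: a strategy for Min.* Let $z\in Z$. As long as all moves of Max are regular, Min responds to the opening of level $j$ as follows.

- If the levels opened so far were opened in distinct rounds and in the order $1,2,\dots,j$, Min chooses $z^j$ (and $\xi$ if $j=l$) by the strategy of Lemma 3. Otherwise, Min sets these readings to zero.
- For $j<l$, Min sets $c_j:=-\sigma_{j+1}$ if level $j+1$ has been opened in this or an earlier round, and $c_j:=0$ otherwise.

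All readings then lie in $[0,2]$, so the dials are raised by at most $2k_j$ in total. Min raises the reservoir by the remainder of $2k_j$, which restores the balance. Under this rule, all dials and reservoirs remain at most $-1$. From the first irregular move on, Min restores the balance by proportional shrinking.

If the anchor is deleted, the payoff is $O(\varepsilon)$, which is below the right-hand side of (3) for small $\varepsilon$. Assume that it is not deleted. Since $t(z^0)\le t(z)$, it suffices by (11) to show that the final position satisfies
$$\Psi\le C_3\mathbf 1^\top z.\tag{12}$$

*Case 1: all moves are regular, and level $j$ is opened in round $j$ for every $j$.* Then $A=\xi$, all coins are zero, and all $\Pi(\delta^j)$ vanish. Thus, (12) holds with equality.

*Case 2: all moves are regular and all levels are opened, but not as in Case 1.* Then some level $j+1$ is opened no later than level $j$. The term involving $c_j$ equals $1-2C_2$, every other term involving a coin equals $0$ or $1-2C_2$, and all $\Pi(\delta^j)$ vanish. The choice of $C_2$ gives (12).

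*Case 3: some move is irregular, or some level is never opened.* We claim that the last bracket in (10) is at most $\mathbf 1^\top z-\nu$ for a constant $\nu>0$ that depends only on $B$ and $l$.

If all moves are regular, an unopened level has $\Pi(\delta^j)=\Pi(0)=-1$. Otherwise, consider the first irregular move. There are three possibilities.

- It deletes a coordinate of a pair. Then an entry of $z^0$ drops from a nonnegative value to $-2$.
- It leaves some level $j$ with at least two deleted switches. Then two entries of $\delta^j$ equal $1$.
- It deletes a dial or the reservoir of some level $j$. The deleted coordinate has absolute value at least $1$, and the switches of that level sum to at most $4Bk_j$. Min therefore shrinks each of the at least $2B-1$ remaining switches by a fraction of at least $1/(4Bk_j)$.

In the last two situations, the final $\delta^j$ lies in the compact set of vectors in $[0,1]^{2B}$ that have at least two entries of size at least $1/(4Bk_j)$. The maximum of $\Pi$ on this set is negative. This proves the claim.

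The first two terms of (10) are bounded on the reachable positions, independently of $C_3$. Choosing $C_3$ such that $C_3\nu$ exceeds this bound gives (12) in Case 3, and hence (3). ∎

### A.5 Proof of Lemma 1

Any linear combination of vectors in $\mathbb R^n$ can be rewritten with at most $n$ nonzero coefficients and no larger $\ell_1$-norm. Indeed, while more coefficients are nonzero, we can move them along a linear dependence, in a direction that does not increase the $\ell_1$-norm, until one of them vanishes.

(i) The case $R=0$ is trivial, and by homogeneity, we may otherwise assume $R=1$. By induction, every row of $\Theta^j$ produces a vector in $K_j$ on the data. Conversely, by the above observation, each point of $K_{j+1}$ is a combination of $n$ vectors $f_+$ with $f\in K_j$ and with coefficients of $\ell_1$-norm at most one. Recursion gives the tree. Its layers have at most $n^l$ neurons, so it fits into the architecture.

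(ii) Take two parameters $\Theta$ and $\Gamma$ in the set. In each of them, move all rows above the first layer linearly to rows that have at most $n$ nonzero entries, no larger $\ell_1$-norm, and the same values on the data. No neuron changes its values on the data along the way. Call a neuron *used* if a path of nonzero weights leads from it to the output. Each layer now has at most $n^l$ used neurons.

The incoming weights of unused neurons can be changed freely within the constraint. A used neuron can therefore be relocated to an unused place: copy its incoming weights, and then shift its outgoing weights linearly to the copy in the used rows of the next layer. This preserves the fit and the constraint. Since every layer has at least $2n^l$ places, we can make the used places of $\Theta$ disjoint from those of $\Gamma$.

By changing unused rows, we can now give both networks the same hidden layers. Finally, we interpolate their output rows linearly. The loss is convex on this segment, so it remains at most $c$. ∎

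### A.6 Proof of Lemma 2

We have $f_0=0$ and, for $T\ge1$,
$$4f_T(t)=\Delta(t)+f_{T-1}(\Delta(t)),$$
because both sides agree at the multiples of $2^{-T}$ and are affine in between. All slopes of $f_{T-1}$ exceed $-1$, so $t'\mapsto t'+f_{T-1}(t')$ is strictly increasing.

We use induction on $T$; the case $T=0$ is trivial. If $(t,e)\to(t',e')$ begins a suitable walk, then
$$4e\le t'+e'\le t'+f_{T-1}(t')\le4f_T(t).$$
Conversely, if $e\le f_T(t)$, then $(t,e)\to(\Delta(t),f_{T-1}(\Delta(t)))$ is a step, and the walk can be completed by induction.

If $e=f_T(t)$, all three inequalities are equalities, which forces exactly this step. Hence, $t_T$ is the $T$-fold iterate of $\Delta$ at $t$. At $t=i2^{-T}$, this iterate equals $i\bmod2$. ∎

### A.7 Proof of Lemma 3

Write $z^j=(p^j_0,\dots,p^j_B)$ and impose the following linear inequalities:

1. all points $p^j_b$ lie in $[0,1]^2$, and the second coordinate of $p^0_B$ is at most zero;
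2. $\|p^j_0-p^{j-1}_{b-1}\|_\infty\le1-\pi^j_b$ and $\|p^j_B-p^{j-1}_b\|_\infty\le1-\pi^j_b$ for $1\le j\le l$ and $1\le b\le B$;
3. $p^l_{b-1}\to p^l_b$ satisfies (1) for $1\le b\le B$.

Their number is
$$N=4(B+1)(l+1)+1+8Bl+3B\le14B(l+1).$$
Write them as $A\ge0$, scaled such that $A\le1$ whenever all arguments lie in $[0,1]$. Min can choose $\xi=A$ exactly when the inequalities hold, and then all of Min's numbers lie in $[0,1]$.

The value $G$ is continuous, because it arises from a continuous function by maxima and minima over fixed compact sets. These extrema are attained, so $G(z)=0$ if and only if Min can ensure all inequalities.

Given Condition 1, Condition 2 says exactly that the list $z^j$ runs between the two consecutive points of $z^{j-1}$ that Max has selected. We claim that, once $z^j$ is written and the inequalities so far hold, Min can ensure the remaining ones if and only if all consecutive points of $z^j$ are joined by walks of $B^{l-j}$ steps.

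For $j=l$, this is Condition 3. For $j<l$, Max can select any pair of consecutive points. By downward induction, Min has a successful answer exactly when this pair is joined by $B$ successive walks of $B^{l-j-1}$ steps each. This proves the claim, and the case $j=0$ shows that the zero set of $G$ is $Z$. ∎

### A.8 Proof of Lemma 4

Parts (ii) and (iii) are the cited results. For Part (i), let $c:=\lim_M\min F_M$, so that $c\le\inf F$. If $c=\infty$, there is nothing to prove. Otherwise, all minimizers of the $F_M$ lie in the compact set $\{F_1\le c\}$. By monotonicity and continuity, each of their accumulation points $u$ satisfies $F_{M'}(u)\le c$ for every $M'$. Hence, $F(u)\le c$, so $u$ minimizes $F$ and $\min F=c$. ∎
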